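# The Long-Time Limit of Parametric Koopman Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well parametric Koopman models of bounded size can predict over long horizons. For any measurable system driven by independent random parameters and started in a stationary law, we find the exact limit of the optimal mean-square error at each dictionary size. No stability is assumed, and the model may be retrained for each horizon. Only two sources of information survive: the past parameters, and subspaces that are *exactly* invariant under the whole Koopman family. A finite-horizon inequality with a universal constant shows that doing better for $T$ steps requires a dictionary with one-step loss $O(1/T)$. For smooth controllable systems, all observables can be predicted for all time if and only if trajectories synchronize modulo a rotation on a compact homogeneous space. Incremental stability is not sufficient.

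**Key words.** Koopman operator, invariant subspace, long-time prediction, fading memory, controllability

**MSC codes.** 47N70, 37A30, 37H05, 93B05

## 1. Introduction

A parametric Koopman model replaces a non-linear system $x_{n+1}=f(x_n,u_n)$, $y_n=g(x_n)$, by the recursion

$$z_0=\Psi(x_0),\qquad z_{n+1}=K(u_n)z_n,\qquad \hat y_n=Bz_n. \tag{1}$$

The dictionary $\Psi$ is shared by all parameter values, and the matrix $K(u)$ may depend non-linearly on $u$. Guo, Korda, Kevrekidis and Li [1] learn both by minimizing a one-step residual, and use (1) for prediction and optimal control. They prove that one step of a given observable can be reproduced to any accuracy. This leaves open a question that is basic to the use of (1) as a reduced model. What can a dictionary of bounded size predict over long times, and does it need an invariant subspace to do so?

Two kinds of partial answer are known. Systems that forget their initial state can be approximated for all time by filters of the input. This was proved for fading memory by Boyd and Chua [2], in mean square by Gonon and Ortega [3], and recently under state-space hypotheses in [4]. A second line of work studies exact models: their relation to common invariant subspaces [5], conditions for exact linear or bilinear embeddings [6, 7], and exact stable realizations [8]. Neither line determines the best error for a system that retains memory and has no exact model.

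We solve this problem for independently sampled parameters, the sampling used in the time-varying experiments of [1]. The answer is that the two known mechanisms, combined, are the only ones.

- Theorem 3.1 gives the limiting error at each dictionary size and identifies the error that no size removes. Any lasting improvement over an input filter forces a non-constant, exactly invariant dictionary to exist.
- Theorem 3.2 holds at every size and horizon. It shows that a small one-step loss is necessary for prediction below that error floor.
- Theorem 3.3 describes the floor geometrically for smooth controllable systems, and leads to a necessary and sufficient condition for it to vanish.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives two examples. The theorems are proved in the appendices.

## 2. Koopman operator family under time-varying parameters

### 2.1. Parametric dynamical systems

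Let $X$ and $U$ be standard Borel spaces and let $f:X\times U\to X$ be measurable. Write $f_u=f(\cdot,u)$. For a word $w=(u_0,\dots,u_{n-1})$, put $f_w=f_{u_{n-1}}\circ\dots\circ f_{u_0}$.

The parameters $u_n$ are independent with law $\nu$. The initial state is independent of them and has a *stationary* law $m$, meaning that $f$ carries $m\otimes\nu$ to $m$. The individual maps $f_u$ need not preserve $m$. We fix a real observable $g\in L^2(m)^{N_y}$.

### 2.2. Parametric Koopman models

A *model of size $N$* is a recursion (1) with $\Psi\in L^2(m)^N$, $K\in L^2(\nu)^{N\times N}$ and $B\in\mathbb R^{N_y\times N}$. We write $K(w)=K(u_{n-1})\cdots K(u_0)$. The best error over the horizon $T$ is

$$e_N(T)=\inf_{\Psi,K,B}\ \frac1T\sum_{n=1}^T\mathbb E\,|g(x_n)-\hat y_n|^2 .$$

Lifted linear, bilinear and state-affine models are included, after adding a constant coordinate. The convention of [1] that $\Psi$ contains $g$ costs at most $N_y$ further coordinates.

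### 2.3. Irreducible dictionaries

For $\psi\in L^2(m)$, stationarity shows that $\mathcal K(u)\psi=\psi\circ f_u$ lies in $L^2(m)$ for almost every $u$. A finite-dimensional subspace is *invariant* if almost every $\mathcal K(u)$ maps it into itself. Equivalently, a basis $\Psi$ satisfies

$$\Psi(f(x,u))=K(u)\Psi(x)\quad\text{almost everywhere} \tag{2}$$

for some square-integrable $K$.

We call $\Psi$ an *irreducible dictionary* if it is a basis of a minimal non-zero invariant subspace. Let $\mathcal Z$ be the $\sigma$-algebra generated by all irreducible dictionaries, modulo null sets. It is trivial when the constants are the only ones.

## 3. Invariant subspaces and long-time prediction

### 3.1. Autonomous dynamics

When $U$ is a point, irreducible dictionaries consist of real and imaginary parts of Koopman eigenfunctions. The Koopman–von Neumann decomposition [9] splits $g$ into its projection on $L^2(\mathcal Z)$ and a part with continuous spectrum. The first part is approximated for all time by finite sums of modes. This splitting underlies Koopman mode decomposition [10].

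With time-varying parameters, the operators $\mathcal K(u)$ need be neither commuting nor isometric. The parameter history also carries information about the state. The decomposition must account for both effects.

### 3.2. Parametric dynamics

Let $\Omega$ be the space of histories $\omega=(x_0,u_{-1},x_{-1},u_{-2},\dots)$ with $x_{-j+1}=f(x_{-j},u_{-j})$. Give it the law $\mathbb P$ under which $(x_{-n},u_{-n},\dots,u_{-1})$ has law $m\otimes\nu^n$ for each $n$. Histories evolve by

$$F(\omega,u)=(f(x_0,u),u,x_0,u_{-1},\dots).$$

This is another parametric system, so invariant subspaces of $\mathcal H=L^2(\Omega)$ are defined as in Section 2.3. We regard $L^2(m)$ as the subspace of functions of $x_0$.

Let $\mathcal U$ be the $\sigma$-algebra generated by the past parameters. Let $\mathcal G$ be generated by $\mathcal U$ and by $\Psi(x_{-n})$, for all $n\ge0$ and all irreducible dictionaries $\Psi$. Define

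$$e_{\rm in}=\|g-\mathbb E[g\mid\mathcal U]\|^2,\qquad e_*=\|g-\mathbb E[g\mid\mathcal G]\|^2 .$$

Thus $e_{\rm in}$ is the error of the best predictor that sees only the parameters.

**Theorem 3.1.** *For every system of Section 2.1 the following hold.*

1. *For every $N$,*
$$\lim_{T\to\infty}e_N(T)=e_N:=\min\Big\{\sum_i\operatorname{dist}(g_i,W)^2:\ W\subset\mathcal H\text{ invariant},\ \dim W\le N\Big\}.$$
*A single model of size $N$ has mean-square error at most $e_N$ at every time.*
2. *As $N\to\infty$, $e_N$ decreases to $e_*$.*
3. *If $e_N<e_{\rm in}$, then $L^2(m)$ contains a non-zero invariant subspace of dimension at most $N$ that is orthogonal to the constants.*
4. *Let $x_0'$ be a copy of $x_0$ that is conditionally independent of it given $\mathcal Z$, and drive both with the same parameters. Then*
$$\tfrac12\,\mathbb E|g(x_n)-g(x_n')|^2\ \downarrow\ e_*. \tag{3}$$

Every tolerance above $e_*$ is therefore met for all time by one model. Every tolerance below $e_*$ forces the size to diverge with the horizon. By (3), the threshold can be measured from pairs of trajectories once $\mathcal Z$ is known. Since a worst-case error dominates the root-mean-square error, $\sqrt{e_*}$ also bounds from below the uniform error over all states, parameters and times.

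Non-linear decoders do not lower the floor, provided that $K$ is bounded, the lifted states stay in a fixed ball, and the decoders have a fixed Lipschitz constant. Such decoders are approximated uniformly by polynomials of a fixed degree. The monomials in $z_n$ up to that degree form a model of bounded size, to which the theorem applies.

The proof uses two older ideas. The passage to the limit rests on the Hankel rank criterion of realization theory [11]. The passage from histories to states, Lemma A.1, is related to Morita's results on when skew-product eigenfunctions are independent of the noise [12]. It is also related to the analysis of minimal co-invariant subspaces by Davidson, Kribs and Shpigel [13], since $\mathcal H$ carries the isometric dilation [14] of the Koopman family. Comparing two copies driven by one input, as in (3), is a standard test for synchronization [15].

### 3.3. Training loss and prediction horizon

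The one-step loss can be made small by rescaling the dictionary or its coordinates, so it needs a normalization. Define

$$\ell_N=\inf\frac{\mathbb E\,|\Psi(x_1)-K(u_0)\Psi(x_0)|^2}{\mathbb E\,|\Psi(x_0)|^2}.$$

The infimum is over non-zero $\Psi\in L^2(m)^N$ with components orthogonal to $L^2(\mathcal Z)$, and over $K$ with $\int K^TK\,d\nu\le I$.

**Theorem 3.2.** *For all $N$ and $T$,*

$$e_N(T)\ \ge\ e_*-\frac{10\,\|g\|^2}{\sqrt{T\ell_N}} .$$

The bound is empty when $\ell_N=0$, so it does not replace Theorem 3.1. Its meaning is as follows. If a model, however trained, has error $e_*-\delta$ over $T$ steps, then $\ell_N\le100\|g\|^4/(\delta^2T)$. In the other direction, a telescoping sum shows that an admissible pair with loss $\ell$ predicts its own dictionary with relative root-mean-square error at most $n\sqrt\ell$ at time $n$. Neither constant depends on the size or on the system.

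### 3.4. Long-time prediction and non-linear controllability

We now make the following assumption.

**(C)** $X$ is a connected smooth manifold without boundary. The set $U\subset\mathbb R^{N_u}$ is open, and $\nu$ is equivalent to Lebesgue measure on $U$. The map $f$ is smooth, and each $f_u$ is a local diffeomorphism. For all $x,y\in X$ there is a word $w$ with $f_w(x)=y$.

We continue to assume that a stationary law exists, which is automatic for compact $X$. Drift and dissipation are allowed, and $f_u$ need not be onto.

**Theorem 3.3.** *Under (C), the stationary law is unique and equivalent to volume. Every irreducible dictionary is smooth, and in a suitable basis its matrices $K(u)$ are orthogonal.*

*Moreover, there are a compact group $H$ of orthogonal matrices, a smooth map $R:U\to H$, and a surjective submersion $\kappa:X\to O$ onto an orbit of $H$, such that $\kappa$ generates $\mathcal Z$ and*

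$$\kappa(f(x,u))=R(u)\kappa(x).$$

*Consequently,*

$$e_*=\big\|g-\mathbb E[g\mid\kappa(x_0),u_{-1},u_{-2},\dots]\big\|^2 .$$

**Corollary 3.4.** *Assume (C).*

1. *Every observable can be predicted for all time to every accuracy if and only if the fibres of $\kappa$ synchronize. This means that $\operatorname{dist}(x_n,x_n')\to0$ in probability for the pair in (3).*
2. *If some $f_w$ has a fixed point with no eigenvalue on the unit circle, then $O$ is a point and $e_*=e_{\rm in}$.*
3. *If, in addition to the hypothesis of part 2, every $f_u$ preserves $m$, then $e_*=\operatorname{Var}_m(g)$.*

Thus one hyperbolic equilibrium, at one parameter value, removes all long-time benefit of knowing the initial state.

## 4. Examples

### 4.1. An incrementally stable system that cannot be predicted

Consider an angle driven through a lagged actuator:

$$s_{n+1}=\tfrac12s_n+u_n,\qquad\theta_{n+1}=\theta_n+\phi(s_n),\qquad g=\cos\theta.$$

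Here $X=(-2,2)\times\mathbb R/2\pi\mathbb Z$, the parameters are uniform on $(-1,1)$, and $\phi$ is smooth on $[-2,2]$. The law of $\sum_{j\ge0}2^{-j}u_j$, times the uniform law in $\theta$, is stationary.

Two trajectories with the same parameters satisfy

$$|s_n-s_n'|=2^{-n}|s_0-s_0'|,\qquad|\theta_n-\theta_n'|\le|\theta_0-\theta_0'|+2\operatorname{Lip}(\phi)\,|s_0-s_0'|.$$

By the Arzelà–Ascoli theorem, for each tolerance a single finite dictionary approximates all the functions $g\circ f_w$. For an autonomous system this would make $g$ asymptotically almost periodic, and hence predictable.

**Proposition 4.1.** *If $\phi$ is affine, there are models with arbitrarily small error, uniformly in states, parameters and time. Otherwise $e_*=\|g\|^2$, so models of bounded size do asymptotically no better than $\hat y=0$.*

*Proof.* Let $\phi(s)=\alpha s+\beta$. The angle $\zeta=\theta+2\alpha s$ advances by $\beta+2\alpha u$. Hence the functions $p(s)\cos\zeta$ and $p(s)\sin\zeta$, with $\deg p\le k$, span an invariant subspace. These subspaces approximate $\cos\theta$ uniformly as $k\to\infty$.

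Now suppose $\phi$ is not affine. The $s$-system is controllable. The increments of $\theta$ along its loops based at $0$ form a subsemigroup of the circle. Varying one intermediate point of a loop at which $\phi'\ne0$ shows that this semigroup contains an arc. It is therefore the whole circle, and (C) holds.

Let $\Psi$ be irreducible. By Theorem 3.3, $\Psi$ is smooth and $K(u)$ is invertible. Differentiating (2) in $u$ gives $\partial_s\Psi=K'(u)K(u)^{-1}\Psi$ on the strip $|s-u|<1$. The components of $\Psi$ are linearly independent on every open set, by Step 3 of Appendix C. So $M=K'K^{-1}$ is constant, and $\Psi(s,\theta)=e^{sM}\Psi(0,\theta)$.

Differentiating (2) in $s$ and in $\theta$ now gives

$$\phi'(s)\,\partial_\theta\Psi=C\Psi,\qquad C=M-\tfrac12K(0)^{-1}MK(0).$$

Suppose the $k$-th Fourier coefficient $v$ of $\Psi(0,\cdot)$ is non-zero, with $k\neq0$. Then $ik\phi'(s)$ is an eigenvalue of $C$ for every $s$, with eigenvector $e^{sM}v$. This forces $\phi'$ to be constant, a contradiction.

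Thus no irreducible dictionary depends on $\theta$. Adding $\pi$ to all angles in a history preserves $\mathbb P$, fixes the generators of $\mathcal G$, and changes the sign of $g$. Hence $\mathbb E[g\mid\mathcal G]=0$. ∎

### 4.2. Static and time-varying parameters

Let $\theta$ be the polar angle of $(q,\dot q)$ for the oscillator $\ddot q+uq=0$, so that

$$\dot\theta=-\sin^2\theta-u\cos^2\theta.$$

Let $f_u$ be the flow over one sampling interval. For fixed $u>0$ it is conjugate to a rotation, and every observable is predictable for all time.

Now resample $u$ uniformly from $(1,2)$ at each step. Since $f_u(\theta)$ is strictly monotone in $u$, one step reaches an arc. The iterates of this arc under an $f_u$ with irrational rotation number cover the circle, so (C) holds.

For such $u$, the only invariant probability has density proportional to $(\sin^2\theta+u\cos^2\theta)^{-1}$. Hence no probability is invariant under all $f_u$. It follows that $O$ is a point, because otherwise its arc length would pull back to such a measure.

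The symmetry $\theta\mapsto\theta+\pi$ then gives $e_*=\|g\|^2$ for $g=\cos\theta$. In contrast, $e_*=0$ for $g=\cos2\theta$. This follows from Furstenberg's theorem [16, Chapter II]: for independent, identically distributed matrices in $SL_2(\mathbb R)$ with no common invariant probability on the projective line, the stationary direction is a function of the past matrices.

## 5. Conclusion

At bounded size, parametric Koopman models recover in the long run exactly the part $\mathbb E[g\mid\mathcal G]$ of an observable. For controllable systems, all lasting memory of the initial state lies on a compact homogeneous space and evolves by orthogonal matrices. This suggests building $K(u)$ from an orthogonal block that feeds a finite-memory block.

The results concern the recursion (1). They do not restrict schemes that lift a predicted or measured state again at each step. We have not characterized worst-case approximability, for which $e_*=0$ is a necessary condition, and we have not determined how fast the size must grow below the floor.

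## Appendix A. Proof of Theorem 3.1

Let $E_n$ be conditional expectation given $(x_{-n},u_{-n},\dots,u_{-1})$. These projections increase to the identity, and the range of $E_0$ is $L^2(m)$.

Let $\mathcal G_n$ be generated by $u_{-n},\dots,u_{-1}$ and the irreducible dictionaries evaluated at $x_{-n}$. By (2), $\mathcal G_n$ increases to $\mathcal G$. Put $P=I-\mathbb E[\,\cdot\mid\mathcal G]$, so that $e_*=\|Pg\|^2$.

The map $F$ is a bijection carrying $\mathbb P\otimes\nu$ to $\mathbb P$. So $h\mapsto h\circ F$ is unitary from $\mathcal H$ onto $\mathcal H\otimes L^2(\nu)$. It transforms $E_{n+1}$ into $E_n\otimes I$, and $P$ into $P\otimes I$.

Given $K$, define $A$ on $\mathcal H^N$ by $(Az)(F(\omega,u))=K(u)z(\omega)$. Then

$$E_{n+1}A=AE_n,\qquad PA=AP. \tag{4}$$

A finite-dimensional subspace is invariant exactly when it is spanned by the components of some $\Phi$ with $\Phi=A\Phi$, for some $K$. By (4), $P$ maps invariant subspaces to invariant subspaces.

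For a model, put $h_n=BA^n\Psi$. By stationarity, its error at time $n$ is $\|g-h_n\|^2$.

Finally, for $j\ge0$ and $a\in L^2(\nu^j)$, set

$$D_ah=\int a(w)\,h\circ F_w\,d\nu^j(w),\qquad K_a=\int a(w)K(w)\,d\nu^j(w).$$

We have $\|D_a\|\le\|a\|$ and $D_bD_a=D_{b\otimes a}$. A finite-dimensional subspace is invariant if and only if it is preserved by $D_a$ for all $a\in L^2(\nu)$.

**Lemma A.1.** *Let $W\subset\mathcal H$ be a minimal non-zero invariant subspace, with orthonormal basis $\Phi$. Then $W\subset L^2(m)$. Moreover, there is a positive definite matrix $Q$ such that $q=\Phi^TQ\Phi$ satisfies $q(f(x,u))=q(x)$ almost everywhere.*

*Proof.* Let $r=\dim W$ and write $\Phi=A\Phi$. By minimality, the matrices $K_a$, $a\in L^2(\nu)$, have no common invariant subspace other than $0$ and $\mathbb R^r$.

Put $Q_n=\int K(w)^TK(w)\,d\nu^n$. Then

$$Q_{n+1}=\int K^TQ_nK\,d\nu,\qquad\|A^nz\|^2=\mathbb E[z^TQ_nz].$$

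Taking $z=\Phi$ gives $\operatorname{tr}Q_n=r$. By the Cauchy–Schwarz inequality,

$$|Q_n^{1/2}K_av|\le\|a\|\,|Q_{n+1}^{1/2}v|. \tag{5}$$

The subspace $\mathcal S=\{v:v^TQ_nv\to0\}$ is invariant under every $K_a$, by (5). It is proper because $\operatorname{tr}Q_n=r$. Hence $\mathcal S=0$.

Let $z=\Phi-E_0\Phi$. By (4), $A^nz=\Phi-E_n\Phi\to0$. Thus $\operatorname{tr}(Q_n\,\mathbb E[zz^T])\to0$, and the range of $\mathbb E[zz^T]$ lies in $\mathcal S$. So $z=0$, which proves $W\subset L^2(m)$.

Let $Q$ be a limit point of the Cesàro means of $Q_n$. Then $\operatorname{tr}Q=r$ and $Q=\int K^TQK\,d\nu$. As in (5), $\ker Q$ is invariant under every $K_a$, so $Q$ is positive definite.

We obtain $\int q(f(x,u))\,d\nu(u)=q(x)$. Jensen's inequality gives $\int\sqrt{q(f(x,u))}\,d\nu(u)\le\sqrt{q(x)}$, and both sides have the same $m$-integral. Equality in Jensen's inequality yields the last claim. ∎

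**Lemma A.2.** *The union of the finite-dimensional invariant subspaces of $\mathcal H$ is a dense linear subspace of $L^2(\mathcal G)$.*

*Proof.* Sums of invariant subspaces are invariant, so the union is linear. Let $W$ be invariant. If $PW\ne0$, then $PW$ contains a minimal invariant subspace. By Lemma A.1 this is spanned by an irreducible dictionary, so it lies in $L^2(\mathcal G)=\ker P$. That is impossible, and hence $W\subset L^2(\mathcal G)$.

For density, let $\Phi$ be irreducible. By Lemma A.1, the bounded functions $1_{\{q\le c\}}\Phi$ satisfy the same equation (2). As $\Phi$ and $c$ vary, they generate $\mathcal Z$. Polynomials in their components are therefore dense in $L^2(\mathcal Z)$. Each such polynomial lies in a finite-dimensional invariant subspace, because linear substitutions do not raise degrees.

For $a\in L^2(\nu)$, define $S_a$ by $(S_ah)\circ F=h\otimes a$. If $W$ is invariant, so is $W+S_aW$. Iterating, the union contains every function

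$$a_1(u_{-1})\cdots a_n(u_{-n})\,\psi(x_{-n})$$

with $\psi$ one of the above polynomials. These functions span a dense subspace of $L^2(\mathcal G_n)$. ∎

We now prove the theorem. Until Step 2 is complete, $e_N$ denotes an infimum.

**Step 1: the upper bound.** Let $W$ be invariant with basis $\Phi=A\Phi$ and $\dim W\le N$. Let $h=B\Phi$ be the componentwise projection of $g$ on $W$. Take $\Psi=E_0\Phi$, and pad with zeros to size $N$. By (4), $h_n=E_nh$. Since $E_ng=g$,

$$\|g-h_n\|\le\|g-h\|\quad\text{for every }n.$$

In particular, $e_N(T)\le e_N$.

**Step 2: the lower bound.** Choose horizons $T\to\infty$, and a model of size $N$ for each, with errors tending to $\liminf e_N(T)$. Then $\sum_{n=1}^T\|h_n\|^2\le CT$ for a constant $C$. Along a subsequence, $\bar h_T=T^{-1}\sum_{n=1}^Th_n$ converges weakly to some $h$. By convexity,

$$\|g-h\|^2\le\liminf_{T\to\infty}e_N(T). \tag{6}$$

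Let $W$ be the span of all $D_ah^{(i)}$, where $h^{(i)}$ is a component of $h$ and $a\in L^2(\nu^j)$, $j\ge0$. We claim that $\dim W\le N$.

Fix $N+1$ of these generators, with indices $(a_l,j_l,i_l)$, and let $k=\max j_l$. For each of our models,

$$D_{a_l}h_{n+j_l}^{(i_l)}=b_l^TA^n\Psi\qquad(n\ge0),$$

where $b_l^T$ is row $i_l$ of $BK_{a_l}$. The $N+1$ vectors $b_l\in\mathbb R^N$ are dependent. So there is a unit vector $c$, depending on $T$ but not on $n$, with

$$\sum_lc_lD_{a_l}h_{n+j_l}^{(i_l)}=0.$$

Sum over $1\le n\le T-k$ and divide by $T$. Each average of $h_{n+j_l}$ differs from $\bar h_T$ by $k$ terms, hence by at most $\sqrt{Ck/T}$ in norm. Along a further subsequence, $c$ converges to a unit vector, and the weak limit gives $\sum_lc_lD_{a_l}h^{(i_l)}=0$. This proves the claim.

The space $W$ is invariant and contains the components of $h$. Together with (6) and Step 1, this proves part 1, including attainment of the minimum.

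**Step 3: the remaining parts.** Part 2 follows from Lemma A.2.

For part 3, note that $P'=I-\mathbb E[\,\cdot\mid\mathcal U]$ also commutes with $A$. If $e_N<e_{\rm in}$, an optimal $W$ has $P'W\ne0$. A minimal invariant subspace of $P'W$ has dimension at most $N$ and is orthogonal to the constants. By Lemma A.1 it lies in $L^2(m)$.

For part 4, the left side of (3) equals $\|g-\mathbb E[g\mid\mathcal G_n]\|^2$, which decreases to $e_*$. ∎

## Appendix B. Proof of Theorem 3.2

If $L^2(\mathcal Z)=L^2(m)$, then $e_*=0$ and there is nothing to prove. Since $e_*\le\|g\|^2$, we may also assume $T\ell_N\ge6$. Fix a model of size $N$, and put

$$L=\Big\lceil\sqrt{6T/\ell_N}\,\Big\rceil\le T,\qquad J=T-L,\qquad r_n=Ph_n,\qquad S=\sum_{n=1}^T\|r_n\|^2 .$$

**Step 1: an averaged dictionary.** Define

$$\Psi^\sharp=E_0P\,\frac1L\sum_{n=1}^LA^n\Psi .$$

Its components are functions of $x_0$ orthogonal to $L^2(\mathcal Z)$. By (4), for $0\le j\le J$,

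$$p_j:=BA^j\Psi^\sharp=E_jq_j,\qquad\text{where }q_j=\frac1L\sum_{n=j+1}^{j+L}r_n .$$

Write

$$p_{j+1}-p_j=(E_{j+1}-E_j)q_{j+1}+E_j(q_{j+1}-q_j).$$

The two terms are orthogonal. By convexity, the squared norms of the first terms sum to at most

$$\frac1L\sum_{n=1}^T\sum_j\|(E_{j+1}-E_j)r_n\|^2\le\frac SL.$$

Since $q_{j+1}-q_j=(r_{j+L+1}-r_{j+1})/L$, the squared norms of the second terms sum to at most $4S/L^2$. Also $\|p_J\|^2\le S/L$. Therefore

$$\sum_{j<J}\|p_{j+1}-p_j\|^2+\|p_J\|^2\le\frac{6S}L. \tag{7}$$

**Step 2: admissible coordinates.** Let $\mathbb H=\bigoplus_{j=0}^JL^2(\nu^j;\mathbb R^{N_y})$. Define $\Gamma:\mathbb R^N\to\mathbb H$ by $(\Gamma v)_j(w)=BK(w)v$, and set $\Theta=\Gamma\Psi^\sharp$.

Define a contraction $\sigma:\mathbb H\to L^2(\nu;\mathbb H)$ by

$$(\sigma\xi)(u)_j(w)=\xi_{j+1}(u,w)\quad(j<J),\qquad(\sigma\xi)(u)_J=0.$$

Then $\|\Theta\|^2=\sum_j\|p_j\|^2$, and $\|\Theta\circ f-\sigma\Theta\|^2$ is the left side of (7).

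Let $\Pi$ be the orthogonal projection on the range of $\Gamma$, which has dimension at most $N$. In an orthonormal basis of that range, $\xi\mapsto\Pi\big((\sigma\xi)(u)\big)$ is a matrix $\tilde K(u)$ with $\int\tilde K^T\tilde K\,d\nu\le I$. Since $\Pi\Theta=\Theta$, projecting does not increase the residual. So $(\Theta,\tilde K)$ is admissible in the definition of $\ell_N$, unless $\Theta=0$. In either case,

$$\ell_N\sum_{j=0}^J\|p_j\|^2\le\frac{6S}L. \tag{8}$$

**Step 3: the error.** We have $\sum_jq_j=\sum_n\gamma_nr_n$, with $0\le\gamma_n\le1$ and $\sum_n(1-\gamma_n)=L-1$. Also $\langle g,q_j\rangle=\langle g,p_j\rangle$. By (8), the Cauchy–Schwarz inequality and the choice of $L$,

$$\Big|\sum_{n=1}^T\langle g,r_n\rangle\Big|\le\|g\|\sqrt S\,\Big(\sqrt{\tfrac{6T}{L\ell_N}}+\sqrt{L-1}\Big)\le b\sqrt S,\qquad b=2\|g\|\Big(\frac{6T}{\ell_N}\Big)^{1/4}.$$

Consequently,

$$\sum_{n=1}^T\|g-h_n\|^2\ge\sum_{n=1}^T\|Pg-r_n\|^2\ge Te_*-2b\sqrt S+S\ge Te_*-b^2 .$$

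Divide by $T$ and use $4\sqrt6<10$. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

We may assume $\dim X\ge1$.

**Step 1: the stationary law.** Fix $x$. The images of the maps $w\mapsto f_w(x)$, over all word lengths, cover $X$. By Sard's theorem, one of these maps has a regular point. Appending a fixed word preserves regularity. So every $y$ equals $f_w(x)$ for a word $w$ at which $\partial_wf_w(x)$ is onto.

Let $\mu$ be a non-zero finite stationary measure, and suppose $\mu(E)=0$. For some $x$, we have $f_w(x)\notin E$ for almost every $w$ of each length. By the preceding paragraph, $E$ has zero volume near every point. Thus $\mu$ dominates volume.

Local diffeomorphisms preserve absolute continuity. Hence one step of the Markov chain sends the absolutely continuous part of $m$ to a measure that lies below that part and has the same mass. So that part is stationary, and so is the singular part. The singular part cannot dominate volume, and therefore vanishes.

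If $m'$ is another stationary law, then $(m-m')^+$ and $(m-m')^-$ are stationary, mutually singular and of equal mass. They cannot both be equivalent to volume, so $m=m'$.

Now let $\Psi$ be an irreducible dictionary, with span $V$. For the function $q$ of Lemma A.1, the measures $1_{\{q\le c\}}m$ are stationary. By uniqueness, $q$ is constant. In particular, $\Psi$ is bounded.

**Step 2: smoothness.** Given $y$, choose $x_0$ and a regular word $w_0$ with $f_{w_0}(x_0)=y$. Choose neighbourhoods $X_0$ of $x_0$ and $U_0$ of $w_0$ on which $\partial_wf_w(x)$ remains onto.

For $\psi\in V$ and $a\in C_c^\infty(U_0)$, the function $\int a(w)\psi(f_w(x))\,dw$ belongs to $V$. It is smooth on $X_0$, because a smooth family of submersions pushes $a(w)\,dw$ to a smooth family of densities.

The members of $V$ that have a smooth version on $X_0$ form a subspace. Since $a$ is arbitrary, $\psi\circ f_w$ lies in this subspace for almost every $w\in U_0$. For such a $w$ close to $w_0$, we have $y\in f_w(X_0)$. As $f_w$ is a local diffeomorphism, $\psi$ has a smooth version near $y$.

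Thus $\Psi$ is smooth. Evaluating (2) at points where the values of $\Psi$ form a basis gives a smooth version of $K$, and (2) then holds everywhere.

**Step 3: unique continuation and invertibility.** Let $I_y\subset V$ consist of the functions whose Taylor series vanishes at $y$. We have $\psi\in I_{f_w(x)}$ if and only if $\psi\circ f_w\in I_x$. So $V/I_{f_w(x)}$ embeds in $V/I_x$. By controllability, $\dim V/I_y$ is a constant $r$.

Given $y_0$, choose $k$ such that the jet map $\psi\mapsto j^k\psi(y_0)$ has rank $r$. For $y$ near $y_0$, the jet maps of orders $k$ and $k+1$ both have rank $r$ and kernel $I_y$. Hence $j^{k+1}\psi=M(y)\,j^k\psi$ for all $\psi\in V$, with a smooth matrix $M(y)$.

So $j^k\psi$ solves a linear differential equation along curves, and $I_y$ is locally constant. Since $X$ is connected, $I_y=0$ for all $y$. Thus no non-zero member of $V$ vanishes on an open set. As $f_u(X)$ is open, $K(u)$ is invertible.

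**Step 4: orthogonality.** Let $Y$ be the real Zariski closure of $\Psi(X)$. It spans the ambient space. It is compact, because $q$ is constant and so $Y$ lies in an ellipsoid.

By (2), $K(u)Y\subset Y$. The descending chain of algebraic sets $K(u)^nY$ stabilizes, and invertibility gives $K(u)Y=Y$. The linear automorphisms of a compact spanning set form a compact group, which preserves an inner product. (For a related statement on matrix semigroups, see [17].)

**Step 5: a single finite factor.** Let $\kappa$ be any concatenation of finitely many irreducible dictionaries, with block diagonal orthogonal matrices $R(u)$. The closure $H$ of the semigroup they generate is a compact group. By controllability, $\kappa(X)$ lies in one orbit $O$.

The measure $\kappa_*m$ is $H$-invariant. Indeed, its moment tensor of each order is fixed by the average of the corresponding tensor powers of $R(u)$. These are orthogonal, so by strict convexity and continuity each of them fixes it.

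Thus $\kappa(X)$ has full measure in $O$, and Sard's theorem gives a regular point of $\kappa$. By equivariance and controllability, all points are regular. The open set $\kappa(X)$ is preserved by every $R(w)$, and the matrices $R(w)^{-1}$ are dense in $H$. So $\kappa(X)=O$.

Choose $\kappa$ with $\dim O$ maximal, which is possible since $\dim O\le\dim X$. Fix a ball $D\subset O$ and a non-empty connected open set $X_1\subset\kappa^{-1}(D)$.

Adding further irreducible dictionaries gives $\kappa':X\to O'$ and an equivariant covering $O'\to O$, of some finite degree $k$. The set $\kappa'(X_1)$ lies in one of the $k$ sheets over $D$, and these sheets have equal measure. Hence $k\le1/m(X_1)$.

Replace $\kappa$ by an extension of maximal degree. Every further extension then has degree one, so every irreducible dictionary is a function of $\kappa$. Thus $\kappa$ generates $\mathcal Z$.

Finally, $\kappa(x_{-n})=R(u_{-n})^{-1}\cdots R(u_{-1})^{-1}\kappa(x_0)$. So $\mathcal G$ is generated by $\kappa(x_0)$ and $\mathcal U$, which proves Theorem 3.3. ∎

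*Proof of Corollary 3.4.* If the fibres synchronize, then (3) gives $Pg=0$ for bounded Lipschitz $g$, and hence for all $g$. Conversely, suppose $e_*=0$ for every observable. Choose finitely many balls of radius $\varepsilon$, with centres $c_i$, that cover $m$-measure at least $1-\varepsilon$. Applying (3) to the functions $\min\{1,\operatorname{dist}(\cdot,c_i)\}$ and letting $\varepsilon\to0$ gives synchronization. With Theorem 3.1, this proves part 1.

At a fixed point of $f_w$ we have $D\kappa\,Df_w=R(w)\,D\kappa$, with $D\kappa$ onto the tangent space of $O$. So every eigenvalue of the isometry $R(w)$ on that space is an eigenvalue of $Df_w$. Under the hypothesis of part 2, this forces $\dim O=0$. Since $O$ is connected, it is a point and $\mathcal G=\mathcal U$.

If every $f_u$ preserves $m$, then $x_0$ is independent of the past parameters. This gives part 3. ∎
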